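# Reoptimization in Weakly Coupled Markov Decision Processes Has Three Horizon Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LP-update policy controls $N$ weakly coupled Markov decision processes over $T$ steps by re-solving a linear relaxation at every step. Its gap is known to be $\mathcal O(T^2/\sqrt N)$, and $\mathcal O(T/\sqrt N)$ under an ergodicity condition on the passive action. We determine which property of an arm governs the power of $T$. The worst-case exponent is $1$, $3/2$ or $2$, and it can be read from the transition graph. It is $2$ if idling can expel an arm from an end component. Otherwise it is $3/2$ if the arm can postpone an irreversible gamble, and $1$ if it cannot. For every kernel, the exponent is attained once the arms carry a side variable that does not change this classification. In particular, the gap is $\mathcal O(T/\sqrt N)$ for all weakly communicating arms and $\mathcal O(T^{3/2}/\sqrt N)$ for all rested arms. We deduce that re-solving can be worse than solving once by a factor of order $T/\sqrt{\log T}$, and we give a stopping rule that removes this defect.

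## 1. Introduction

A weakly coupled Markov decision process (MDP) consists of $N$ arms that evolve independently but share per-period budgets. Enforcing the budgets only in expectation gives a linear program (LP). The *LP-update policy* solves this LP from the current state, applies the first decision, and starts again.

Gast, Gaujal and Yan [5] prove that this policy loses $\mathcal O(T^2/\sqrt N)$ per arm, and $\mathcal O(T/\sqrt N)$ when a passive arm couples quickly with any other arm. They show that the power of $N$ is tight. We ask about the power of $T$: *for which arms does repeated re-solving lose more than a linear amount, and how much does it lose?*

The answer depends on irreversibility rather than on mixing. A re-solving controller treats every fluctuation as the last one. If it reacts with a decision that cannot be undone, it pays for that reaction until the end of the horizon.

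**Contributions.** We attach to each transition kernel $P$ an exponent $\alpha(P)\in\{1,3/2,2\}$ that depends only on its support.

1. We prove upper bounds with this exponent for all rewards and budgets (Theorem 1). They use no ergodicity, aperiodicity, non-degeneracy or uniqueness assumption. In one subcase of $\alpha=1$, the bound is asymptotic in $N$ and has a logarithmic factor.
2. We prove a matching lower bound for every kernel equipped with a suitable side variable, and for every way of breaking ties in the LP (Theorem 2). When $\alpha=2$, the policy can lose a constant fraction of the reward once $T\ge\sqrt N$.
3. The conclusion of [5] asks whether and when re-solving can be detrimental. We show that it can be whenever $\alpha>1$. We then give a policy whose gap is at most twice that of LP-update and is always $\mathcal O(T\sqrt{\log T/N})$ (Theorem 3).

**Outline.** Section 2 reviews related work and Section 3 defines the model and the exponent. Section 4 gives the classification, Section 5 compares re-solving with solving once, and Section 6 concludes. The technical lemmas are proved in Appendix A and the lower bounds in Appendix B.

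## 2. Related work

LP-update was analysed for restless bandits in [6] and for weakly coupled MDPs in [5]. Ghosh et al. [8] also obtain a bound quadratic in $T$, with a lower bound that matches it in $N$. Brown and Zhang [1] treat heterogeneous arms. Like [1,5], we write the gap as a sum of one-step Jensen gaps.

To our knowledge, all existing bounds linear in $T$ for this policy, and their average-reward counterparts [7,14], rest on a coupling condition involving the passive action. We know of no superlinear lower bound. Other works improve the power of $N$, at a fixed horizon [17] or under regularity assumptions in average reward [13].

Re-solving is known to be harmful in some revenue management problems [3,16]. Chen [2] recently showed that frequently re-solving a *stationary* LP can cause linear regret for a single controlled chain with a cumulative budget. There, the new solution may omit a recovery action. Our controller solves the exact transient LP from the current state, so the mechanism is different.

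We borrow several ideas. End components are classical [4]. Guiding a real arm by a virtual one appears in [11]. Returning a population to a target distribution one fraction at a time appears in [9]. Theorem 3(i) is the fixed-order argument behind the ID policy of [12,18], written for a finite horizon.

## 3. Model Description

### 3.1 Weakly coupled MDPs and the LP-update policy

An arm has $d$ states and finitely many actions, including a passive action $0$. Playing the pair $e=(s,a)$ earns $r_e$, with $|r_e|\le r_{\max}$, and consumes $D(s,a)\in\mathbb R_+^J$, with $D(s,0)=0$. The arm then moves to $s'$ with probability $P^a_{ss'}$. If this probability is positive, $s'$ is a *successor* of $e$. The budget per arm is a vector $b>0$. An *instance* $(P,r,D,b)$ does not depend on time, on $T$ or on $N$.

Let $X(t)$ and $Y(t)$ be the empirical distributions of states and of pairs at time $t$. A policy must satisfy $DY(t)\le b$. Put $\phi(y)_{s'}=\sum_{s,a}y_{s,a}P^a_{ss'}$.

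A *plan* from $x$ is a sequence $y(t)\ge0$ whose state marginals satisfy $x(0)=x$ and $x(t+1)=\phi(y(t))$. Plans are exactly the laws at each time of a single arm under a randomized policy. The relaxation is
$$V_{\rm rel}(x,T)=\max\Big\{\sum_{t<T}r\cdot y(t):\ y\text{ is a plan from }x,\ Dy(t)\le b\text{ for all }t\Big\}.$$
It is concave in $x$ and bounds the expected reward per arm of every policy.

At time $t$, LP-update takes the first step $y$ of an optimal solution for $(X(t),T-t)$. It sets $Y_{s,a}(t)=\lfloor Ny_{s,a}\rfloor/N$ for $a\ne0$ and leaves the other arms passive. Its *gap* $\Gamma^{(N)}(x,T)$ is $V_{\rm rel}(x,T)$ minus its expected total reward per arm. All our results hold for every rule of choice among optimal solutions.

### 3.2 The exponent of a kernel

A *stationary flow* is a vector $y\ge0$ whose state marginal equals $\phi(y)$. A pair is *internal* if it belongs to the support of a stationary flow, and is an *exit* otherwise. A state is *recurrent* if it has an internal action, and *transient* otherwise.

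The *random walk* plays a uniformly chosen internal action. Some stationary flow is positive on all internal pairs, so this walk splits the recurrent states into closed irreducible *classes*. These are the maximal end components.

To handle periodicity, let $p$ be a common multiple of the periods of the classes, and append the clock $t\bmod p$ to the state. This changes neither the LP nor the policy. For the clocked kernel, there is an integer $k$ with the following property.

> **(A)** For every $m\ge k$, the random walk can go in exactly $m$ steps from any recurrent state to any state of the same class whose clock is larger by $m$ modulo $p$.

Replacing $p$ by a multiple replaces the clocked classes by their preimages. The next definition therefore does not depend on $p$.

**Definition 1.** A kernel $P$

- is *closed* if every action at a recurrent state is internal;
- is *fragile* if the passive action is an exit at some recurrent state;
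- has a *gamble* if, for two classes $M,M'$ of the clocked kernel, the maximal probability of reaching $M'$ from $M$ lies strictly between $0$ and $1$.

We set $\alpha(P)=2$ if $P$ is fragile, $\alpha(P)=3/2$ if $P$ is not fragile but has a gamble, and $\alpha(P)=1$ otherwise.

A weakly communicating kernel is one with a single class. Such a kernel is closed (Lemma 1). A *rested* kernel, meaning $P^0=I$, is never fragile.

| Arm | $\alpha$ |
|---|---|
| Weakly communicating, possibly periodic | $1$ |
| Rested, with a permanent upgrade that can be attempted until it succeeds | $1$ |
| Rested, with an informative test, as in the interview kernel of [5] | $3/2$ |
| Drops out for good unless it is served | $2$ |

The product $P\otimes Q$ describes an arm with two coordinates that move independently, each under its own action. Its passive action is $(0,0)$. We call $Q$ a *side variable* if $\alpha(Q)=1$. In that case $\alpha(P\otimes Q)=\alpha(P)$ by Lemma 1.

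### Notation

Constants $C,c>0$ depend only on the instance and may change from line to line. We write $\eta(x)$ for the mass of $x$ on transient states, and $V_t(x)=V_{\rm rel}(x,(T-t)^+)$. We put $\beta=\max(1,\max_{j,e}D_j(e)/b_j)$. For a function $v$ on states, $\sigma_e(v)$ is its maximum minus its minimum over the successors of $e$. In the upper bounds the kernel is clocked, and a state considered at time $t$ has clock $t\bmod p$.

## 4. The Horizon Exponent of the LP-update Policy

### 4.1 Prices and one-step losses

Take prices $\lambda_u\in\mathbb R^J_+$, equal to zero for $u\ge T$, and put $\pi_u=\lambda_u\cdot b$. Let $v_t(s)$ be the optimal value of an unconstrained arm that starts from $s$ at time $t$ and earns $r_e-\lambda_u\cdot D(e)$ at each time $u<T$. Since the passive action is free, $|v_t|\le Tr_{\max}$. Weak duality reads
$$W_t(x):=x\cdot v_t+\sum_{u\ge t}\pi_u\ \ge\ V_t(x).\tag{1}$$
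Prices are *optimal at $(x,t)$* if equality holds. Such prices exist by LP duality, and we may take them to be zero before $t$. In particular, $V_t$ is $Tr_{\max}$-Lipschitz for $\|\cdot\|_1$.

Let $\mathbb E_t$ denote expectation given the history up to the choice of $Y(t)$. By telescoping,
$$\Gamma^{(N)}(x,T)=\sum_{t<T}\mathbb E\,\ell_t,\qquad \ell_t=V_t(X(t))-r\cdot Y(t)-\mathbb E_tV_{t+1}(X(t+1)).\tag{2}$$
Each $\ell_t$ is non-negative, because $Y(t)$ is feasible and $V_{t+1}$ is concave.

### 4.2 Performance guarantees

**Theorem 1.** *Fix an instance with kernel $P$.*

1. *If $P$ is closed, then $\Gamma^{(N)}(x,T)\le CT/\sqrt N$ for all $N,T,x$.*
2. *If $P$ is not fragile, then $\Gamma^{(N)}(x,T)\le CT^{3/2}/\sqrt N$ for all $N,T,x$.*
3. *If $\alpha(P)=1$, then for all $T\ge2$,*
$$\limsup_{N\to\infty}\ \sup_x\ \sqrt N\,\Gamma^{(N)}(x,T)\le CT\log^{5/2}T.$$

Two facts replace ergodicity. An arm can imitate any other arm of its class by paying the prices for a short time (Lemma 2). Moreover, optimal prices are small when idling is harmless, because an expensive plan could be postponed (Lemma 3).

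*Proof.* Let $y$ be the unrounded decision at time $t$. Let $v^t$ be the value function of prices optimal at $(X(t+1),t+1)$, and put $v=v^t_{t+1}$. Write $\phi(Y(t))-X(t+1)=\sum_e\xi_{t,e}$, where $\xi_{t,e}$ is the contribution of the arms that play $e$. This vector sums to zero and is supported on the successors of $e$. By Cauchy–Schwarz, $\mathbb E_t\|\xi_{t,e}\|_1\le\sqrt{dY_e(t)/N}$.

We have $V_t(X(t))=r\cdot y+V_{t+1}(\phi(y))$. Applying (1) at $\phi(y)$ gives
$$\ell_t\le \frac CN+\mathbb E_t\Big[(\phi(y)-\phi(Y(t)))\cdot v+\sum_e\|\xi_{t,e}\|_1\,\sigma_e(v)\Big].\tag{3}$$
Using only $|v|\le Tr_{\max}$ recovers the $\mathcal O(T^2/\sqrt N)$ bound of [5].

*Items 1 and 2.* Let $\nu_t$ be the fraction of arms that play an exit at time $t$. Both $\eta(X(t))$ and $\eta(X(t+1))$ are at most $\nu_t$. For internal $e$ and recurrent $s$, Lemmas 2(a) and 3 give
$$\sigma_e(v)\le C(1+T\nu_t),\qquad P^av(s)-P^0v(s)\le C(1+T\nu_t).$$
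For the second bound, note that $P^av(s)\le v^t_t(s)+r_{\max}$ because the price at time $t$ is zero, and that the successors of $(s,0)$ lie in the class of $s$.

Rounding moves a mass of at most $1/N$ from each $(s,a)$ to $(s,0)$. At transient states it moves at most $\nu_t$ in total. For these states and for exits, we use $|v|\le Tr_{\max}$. Then (3) yields
$$\ell_t\le C\Big(\frac{1+T\nu_t}{\sqrt N}+T\min\Big(\frac1N,\nu_t\Big)+T\sqrt{\frac{\nu_t}N}\Big)\le C\,\frac{1+T\sqrt{\nu_t}}{\sqrt N}.$$
By Lemma 1, $\sum_t\mathbb E\nu_t\le K$ for a constant $K$. Hence $\sum_t\mathbb E\sqrt{\nu_t}\le\sqrt{KT}$, which proves item 2.

If $P$ is closed, an arm that plays an exit at time $t$ has played only exits so far. By Lemma 1, $\mathbb E\nu_t$ then decays geometrically, which proves item 1.

*Item 3.* Fix $T$ and define
$$F=\sum_{t,e}\sqrt{Y_e(t)}\,\sigma_e(v^t_{t+1}),\qquad Z=\max_{t,e:\,Y_e(t)>0}\|\xi_{t,e}\|_1\sqrt{N/Y_e(t)}.$$
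By (3), $\sqrt N\,\Gamma^{(N)}\le\mathbb E[FZ]+CT^2/\sqrt N$. Hoeffding's inequality and a union bound give $\mathbb EZ^2\le C\log T$.

Consider all sequences of budget-feasible distributions $Y(t)$, with marginals $X(t)$, together with prices optimal at each $(X(t),t)$. They form a compact set, since optimal prices satisfy $\sum_u\pi_u\le2Tr_{\max}$. On this set, $F$ is continuous, and so is
$$\delta=\sum_{t<T-1}\|X(t+1)-\phi(Y(t))\|_1+\Big|V_0(X(0))-\sum_tr\cdot Y(t)\Big|.$$
If $\delta=0$, then $Y$ is an optimal LP solution, and Lemma 4 gives $F\le CT\log^2T$. By compactness, there is $\delta_0>0$ such that $F\le CT\log^2T+1$ whenever $\delta\le\delta_0$.

Under LP-update, telescoping and the Lipschitz bound give $\mathbb E\delta\le CT^2/\sqrt N$. Thus $\mathbb P(\delta>\delta_0)\to0$ uniformly in $x$. As $F$ is bounded, Cauchy–Schwarz shows that this event contributes $o(1)$ to $\mathbb E[FZ]$. ∎

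### 4.3 The exponent is attained

A kernel alone may be too simple to display its exponent. A deterministic kernel, for instance, produces no noise. A side variable is always enough.

**Theorem 2.** *For every kernel $P$, there are a side variable $Q$, an instance with kernel $P\otimes Q$, and initial states $x^{(N)}$ such that, for all large $T$,*
$$\liminf_{N\to\infty}\sqrt N\,\Gamma^{(N)}(x^{(N)},T)\ge c\,T^{\alpha(P)}.$$
*If $P$ is fragile, one resource and a strictly positive two-state $Q$ suffice. In that case there is $N_0$ such that*
$$\Gamma^{(N)}(x^{(N)},T)\ge c\,T\min(T/\sqrt N,\,1)\qquad\text{for all }T\ge2,\ N\ge N_0.$$

The proof is in Appendix B. In the fragile case, the LP raises the demand for a vital resource exactly to the budget. About $\sqrt N$ arms overflow, a fixed share of them is lost for good, and the next LP raises the demand again.

In the case of a gamble, the LP spreads the gambles over the horizon, so each step creates an imbalance of order $1/\sqrt{NT}$. These imbalances would mostly cancel. The policy instead corrects each one irreversibly, at a cost of order $T$ per unit.

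**Remark.** Theorem 2 of [5] gives a linear bound when a $\tau$-step coupling coefficient, defined by a minimum over $a_1,\dots,a_\tau$, is positive. These $a_i$ must be read as state-dependent decision rules. To see this, take states $\{1,2,\dagger\}$ and actions $\{0,1,2\}$. Let action $s$ in state $s\in\{1,2\}$ lead uniformly to $\{1,2\}$, and let every other pair lead to $\dagger$. Any two fixed actions lead to $\dagger$ with probability at least $1/2$. The coefficient for fixed actions is therefore positive, and remains so after adding a strictly positive $Q$. Yet the kernel is fragile, so the gap can be quadratic.

With decision rules, a positive coefficient forces a single class. Otherwise a passive arm in a recurrent class of $P^0$ would never meet an arm kept in another class. Theorem 1(1) thus covers that case.

## 5. When Re-solving Is Detrimental, and a Safeguard

The *occupation measure policy* (Algorithm 3 of [5]) solves the LP once, obtaining $y^*$. At time $t$ it scans the arms. For an arm in state $s$, it draws $a$ with probability $y^*_{s,a}(t)/x^*_s(t)$, or takes $a=0$ if $x^*_s(t)=0$. It plays $a$ if the remaining budget allows, and $0$ otherwise. We draw the scanning order uniformly at random and keep it throughout.

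**Theorem 3.** *For every instance there is a constant $C_0$ such that, with $B=C_0T\sqrt{\log(2T)/N}$:*

*(i) the occupation measure policy has gap at most $B$;*

*(ii) LP-update with the switching rule given below has gap at most $\min\big(2\Gamma^{(N)}(x,T),\,CB\big)$.*

On the instances of Theorem 2 with $\alpha>1$, re-solving is thus worse than solving once by a factor of at least $cT^{\alpha-1}/\sqrt{\log T}$ as $N\to\infty$. For large $T$, these lower bounds therefore also hold against the true optimum. The policy in (ii) keeps every guarantee of LP-update up to a factor of two, including its fast rates on non-degenerate instances.

*Proof.* (i) Give each arm an independent virtual trajectory on which no action is refused. These trajectories earn $NV_{\rm rel}$ in expectation. Let $m^*$ be the largest $m$ such that the first $m$ virtual arms together respect all budgets at all times. These arms are never refused, so they can be coupled to their virtual trajectories. The gap is therefore at most $2Tr_{\max}\mathbb E[N-m^*]/N$.

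Fix $t$ and $j$. Let $S_m$ be the consumption of resource $j$ by the first $m$ virtual arms, divided by $b_j$. Its terms lie in $[0,\beta]$, and $\mathbb ES_N\le N$. Put $i=N-m$. If $S_m>N$, then $S_N>N+i/2$ or $S_m-\frac mNS_N>i/2$. Hoeffding's inequalities, for independent terms and for sampling without replacement [10], bound each probability by $e^{-i^2/(2N\beta^2)}$. A union bound over $(t,j)$ gives $\mathbb E[N-m^*]\le C\sqrt{N\log(2T)}$.

(ii) Using prices optimal at $(X(t),t)$, define the observable quantity
$$\hat\ell_t=V_t(X(t))-r\cdot Y(t)-V_{t+1}(X(t+1))+\big(X(t+1)-\phi(Y(t))\big)\cdot v_{t+1}.$$
Then $\mathbb E_t\hat\ell_t=\ell_t$. Also $W_t(X(t))\ge r\cdot Y(t)+W_{t+1}(\phi(Y(t)))$, so (1) gives $\hat\ell_t\ge0$.

Run LP-update until the first time $\tau$ at which $\sum_{t<\tau}\hat\ell_t\ge B$, with $\tau=T$ if there is none. Then start the occupation measure policy from $X(\tau)$. By (i) and Markov's inequality, the gap is at most
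$$\mathbb E\sum_{t<\tau}\hat\ell_t+B\,\mathbb P(\tau<T)\le2\,\mathbb E\sum_{t<\tau}\hat\ell_t\le2\min\big(\Gamma^{(N)},\ B+\mathbb E\max_t\hat\ell_t\big).$$
Finally, $\hat\ell_t\le CT(\|X(t+1)-\phi(Y(t))\|_1+1/N)$, so Hoeffding's inequality gives $\mathbb E\max_t\hat\ell_t\le CB$. ∎

## 6. Conclusion, Discussions and Future Works

The worst-case growth of the cost of re-solving is decided by two features of an arm: whether idling can be irreversible, and whether an irreversible gamble can be postponed. Three questions remain open.

1. For kernels with $\alpha=1$ that are not closed, we determine the exponent only as $N\to\infty$. We do not know whether $\mathcal O(T/\sqrt N)$ holds uniformly.
2. Our constants depend on hitting times and on $\beta$, and we have not optimized them.
3. The exponent is a worst case over rewards, constraints and side variables. A given instance can do better, and a classification of individual instances would be finer.

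## Appendix A. Proof of the Technical Results

We use one standard fact [15, Ch. 7]: a finite MDP with non-negative rewards and finite optimal total reward has a stationary deterministic optimal policy. This covers reachability probabilities. In particular, a set that can be reached almost surely can be reached in a time with a geometric tail.

### A.1 Exits and products

**Lemma 1.**

*(a) There is a function $\psi$ with $\psi(s)-P^a\psi(s)\ge\mathbf 1\{(s,a)\text{ is an exit}\}$. Under any policy, the number of exits played by an arm has mean at most $K:=\max\psi-\min\psi$, and a geometric tail that is uniform in the policy.*

*(b) If $(s,a)$ is an exit and $s$ belongs to a class $M$, then the maximal probability of being in $M$ at some time after playing $(s,a)$ is less than $1$. A kernel with a single class is closed.*

*(c) $\alpha(P\otimes Q)=\max(\alpha(P),\alpha(Q))$.*

*Proof.* (a) Every stationary flow has zero mass on exits, so Farkas' lemma provides $\psi$. Summing its inequality along a trajectory bounds the expected number of future exits by $K$ after any history. Iterating Markov's inequality gives the tail.

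(b) Otherwise the arm could return to $s$ and play $(s,a)$ infinitely often, contradicting (a). By (a), every arm reaches some class almost surely. If there is only one class, it therefore has no exit.

(c) Marginals and products of stationary flows are stationary. Hence a pair of the product is internal exactly when both coordinates are, and the product is fragile exactly when a factor is. With a common clock, (A) shows that the classes of the product are the products of classes restricted to equal clocks. The coordinates can be steered separately, and each can wait inside its target class. So the maximal reaching probabilities multiply, and the product has a gamble exactly when a factor does. ∎

### A.2 One arm can imitate another

**Lemma 2.** *There are $C$ and $\theta\in(0,1)$ such that, for all prices, for $s$ at time $t$ and $s'$ at time $t'$,*
$$v_t(s)-v_{t'}(s')\le C\sum_{u\ge\min(t,t')}\theta^{(u-\max(t,t'))^+}(1+\pi_u)$$
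*in each of the following cases:*

*(a) $s=s'$, or $s$ and $s'$ belong to the same class;*

*(b) $P$ has no gamble, $s'$ is recurrent, and $s$ can be reached from $s'$ with positive probability.*

*Proof.* (a) A virtual *leader* starts from $(s,t)$ and follows a policy that is optimal for the prices, and passive from time $T$ on. It has its own time counter. A real *follower* starts from $(s',t')$.

At each real time $u$, the follower first simulates the leader with private randomness, for as long as the leader's time is below $u$ and its next action is internal. It then applies the first rule that fits.

1. If their states and times agree, they have *met*. From then on they play the same actions and share the outcomes.
2. If their states agree and the leader's next action is an exit, the follower plays this action. The outcome is also used as the leader's next state.
3. Otherwise, the follower takes a step of the random walk.

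The two states are always equal or in the same class, so rule 3 is well defined. The follower uses a legitimate randomized policy. Each transition of the leader is a fresh draw from the correct law, so the leader earns $v_t(s)$ in expectation.

We bound the meeting time $\tau$. If the leader is ahead in time, rule 3 reduces its lead by one and rule 2 preserves it. Once the lead has vanished, it never returns.

From then on, any block of $k+p$ steps contains an application of rule 1 or 2 with conditional probability at least some $\varepsilon>0$. Indeed, the leader's private path is independent of the walk. After $k$ steps, the leader is either at the current time or waiting at an exit. In the first case, (A) lets the walk be in the same state at that time. In the second, (A) lets it reach the waiting state at the next time with the right clock.

By Lemma 1(a), the number of applications of rule 2 has a geometric tail. A binomial tail bound over the blocks then gives $\mathbb P(\tau>\max(t,t')+m)\le C\theta^m$. The two arms earn the same from time $\tau$ on. At an earlier time $u$, each earns at most $r_{\max}+\beta\pi_u$ in absolute value. This proves the inequality.

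(b) First simulate the leader privately until it is in a class $M'$. By Lemma 1(a), this takes a time with a geometric tail. The class $M'$ can be reached from $s'$ with positive probability, hence almost surely. The follower goes there, again in a time with a geometric tail, and we continue as in (a). ∎

### A.3 Optimal prices are small when idling is harmless

**Lemma 3.** *If $P$ is not fragile, all prices optimal at $(x,t)$ satisfy*
$$\sum_{u\ge t}\theta^{u-t}\pi_u\le C(1+T\eta(x)).$$

*Proof.* Obtain $\bar x$ from $x$ by moving the transient mass to a recurrent state with the same clock. Both $W_t$ and $V_t$ are $Tr_{\max}$-Lipschitz, so
$$W_t(\bar x)-V_t(\bar x)\le4Tr_{\max}\,\eta(x).\tag{4}$$

On recurrent states, let $\bar P$ take a step of the random walk with probability $1/(2\beta)$, and be passive otherwise. It consumes at most $b/2$ on average. It preserves classes because $P$ is not fragile. For $z$ supported on recurrent states, Bellman's inequality gives
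$$W_u(z)\ge-r_{\max}+\tfrac12\pi_u+W_{u+1}(z\bar P).\tag{5}$$

Take $k$ in (A) to be a multiple of $p$. There is $\varepsilon>0$ such that $z\bar P^k\ge\varepsilon\bar x$ whenever $z$ has the same clock and the same class masses as $\bar x$. Decrease $\varepsilon$ so that $1-\varepsilon\ge\theta^k$. We can then define distributions $z_j$ of this kind by
$$z_0=\bar x,\qquad z_j\bar P^k=\varepsilon\bar x+(1-\varepsilon)z_{j+1}.$$

Put $t_j=t+jk$, $\Pi_j=\sum_{t_j\le u<t_{j+1}}\pi_u$ and $a_j=W_{t_j}(z_j)-V_t(\bar x)$. The instance does not depend on time, so an optimal solution can be started later and truncated. With (1), this gives
$$W_{t_{j+1}}(\bar x)\ge V_t(\bar x)-(j+1)kr_{\max}.$$
Applying (5) $k$ times, and using that $W_u$ is affine, we obtain
$$a_j\ge\tfrac12\Pi_j-(j+2)kr_{\max}+(1-\varepsilon)a_{j+1}.$$
The sequence $(a_j)$ is bounded, so $\sum_j(1-\varepsilon)^j\Pi_j\le2a_0+C$. We conclude with (4). ∎

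### A.4 Kernels without gambles

**Lemma 4.** *Let $\alpha(P)=1$ and $T\ge2$. Let $y$ be an optimal LP solution. For each $t$, let $v^t$ be the value function of any prices optimal at $(x(t+1),t+1)$. Then*
$$\sum_{t<T}\sum_e\sqrt{y_e(t)}\ \sigma_e(v^t_{t+1})\le CT\log^2T.$$

*Proof.* Let $\nu_u$ be the mass of $y(u)$ on exits, and put $m[i,j]=\sum_{u=i}^j(1+T\nu_u)$. Lemma 1 gives $m[0,T-1]\le(1+K)T$.

By complementary slackness, after time $t$ the plan $y$ uses only actions that are optimal for $v^t$. Moreover, the prices of $v^t$ remain optimal at $(x(u),u)$ for all $u>t$. We may thus apply Lemma 3 at each such time. Since $\eta(x(u))\le\nu_u$ and $\eta(x(u+1))\le\nu_u$, we obtain:

> **(B)** For $t<i\le u<T$, the bound of Lemma 2 for $v^t$ and the two times $i$ and $u+1$, in either order, is at most $Cm[i,u]$.

For internal $e$, Lemmas 2 and 3 give $\sigma_e(v^t_{t+1})\le C(1+T\nu_t)$. These pairs contribute $\mathcal O(T)$.

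Now fix an exit $e$. The times with $\sigma_e(v^t_{t+1})<1$ contribute at most $T$. The remaining times with $y_e(t)>0$ fall into $\mathcal O(\log T)$ sets
$$I=\{t:\ y_e(t)>0,\ \sigma\le\sigma_e(v^t_{t+1})<2\sigma\},$$
where $\sigma\le2Tr_{\max}$ is a power of two. It suffices to show that each set contributes $\mathcal O(T\log T)$.

Choose an integer $1\le L\le C\log T$ such that an arm plays $L$ or more exits with probability at most $T^{-2}$. For a small constant $c_0$, call $u\in I$ *covered* if some $t\in I$ satisfies $t<u-L$ and $m[t+1,u]\le c_0\sigma$.

*Uncovered times.* Group the times $u\in I$ by the value of $\lfloor m[0,u]/(c_0\sigma)\rfloor$. There are $\mathcal O(T/\sigma)$ groups, and each has at most $L+1$ uncovered times. Each time contributes at most $2\sigma$, for a total of $\mathcal O(TL)$.

*Covered times.* Let $t$ cover $u$. These two times have the same clock, namely that of $e$. By Lemma 2(a) and (B), the values $v^t_{t+1}$ and $v^t_{u+1}$ differ by at most $Cc_0\sigma$ on the successors of $e$. For small $c_0$, this gives
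$$\sigma_e(v^t_{u+1})\ge\sigma/2.\tag{6}$$

Consider one arm that follows $y$ and plays $e$ at time $u$. Outside an event of probability $T^{-2}$, it played an internal pair at some time in $[u-L,u-1]$. Just after its last such move, at a time $i\in(u-L,u]$, it played an exit $e'$ at a recurrent state $s'$.

Fix $(i,e')$ and condition only on the arm playing $e'$ at time $i$. By Lemma 2(b) and (B), every state reachable at time $u+1$ has $v^t_{u+1}$-value at most
$$\bar v=v^t_i(s')+Cm[i,u].$$
The arm acts optimally for $v^t$, so its state $S_{u+1}$ satisfies $\mathbb E\,v^t_{u+1}(S_{u+1})\ge v^t_i(s')-(u+1-i)r_{\max}$. Hence $\bar v-v^t_{u+1}(S_{u+1})$ is non-negative with mean at most $Cm[i,u]$.

By (6), its mean is at least $c\sigma$ if the arm also plays $e$ at time $u$. So the conditional probability of playing $e$ at time $u$ is at most $Cm[i,u]/\sigma$. The pairs $(i,e')$ have total mass at most $m[u-L,u]/T$. Summing over them,
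$$y_e(u)\le T^{-2}+C\,\frac{m[u-L,u]^2}{T\sigma}.$$
Since $\sigma\le2Tr_{\max}$, time $u$ contributes at most $2\sigma\sqrt{y_e(u)}\le Cm[u-L,u]$. The sum over covered times is at most $C(L+1)m[0,T-1]=\mathcal O(TL)$. ∎

## Appendix B. Proof of the Lower Bounds

### B.1 Exponent 1

Let $Q$ be a fair coin tossed at every step. Its active action consumes one unit and earns $1$ if the coin shows heads. Take $b=1/2$. At each time $t\ge1$, the LP earns $1/2$. Any policy earns at most the minimum of $1/2$ and the fraction of heads, whose mean is at most $1/2-c/\sqrt N$. This is the example of [5] over a longer horizon. ∎

### B.2 Exponent 2

**The instance.** No clock is needed here. Let $s_0$ be a state of a class $M$ such that $(s_0,0)$ is an exit. Choose internal actions $f(s)$ on $M$ along shortest paths to $s_0$, and any internal action $f(s_0)$. Then $f(s_0)\ne0$, and $s_0$ is recurrent under $f$. Let $R$ be its recurrent class under $f$, with stationary law $\mu$.

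The side variable is a coin whose action chooses the probability, $1/4$ or $3/4$, of heads at the next step. Let $\star=(s_0,\text{heads})$. Writing $a$ for the action of the $P$-coordinate, set
$$D=\mathbf 1\{\text{the state is }\star,\ a\ne0\},\qquad r=\mathbf 1\{s\in R,\ a=f(s)\}+D,\qquad b=\mu(s_0)/2.$$

**The LP.** Let $w_n$ be the unconstrained $n$-step value for the first term of $r$. On $R$ we have $w_n=n$, and any action other than $f(s)$ loses at least $1$. By Lemma 1(b), the loss $\kappa_n=n-P^0w_{n-1}(s_0)$ is at least $\rho n$ for some $\rho>0$.

A mass $(x_\star-b)^+$ must play $a=0$ at the first step, and the second term of $r$ is limited by the budget. Hence, for $n\ge1$,
$$V_{\rm rel}(x,n)\le\big[x\cdot w_n-\kappa_n(x_\star-b)^+\big]+\big[\min(x_\star,b)+(n-1)b\big].\tag{7}$$

Put $\varepsilon=b/3$. Call $x$ *regular* if $(x_\star-b)^+\le\varepsilon$ and the $P$-marginal of $x$ is within $\varepsilon$ of $\mu$ in $\|\cdot\|_1$.

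For regular $x$, (7) is an equality. Let the excess mass play $0$ once, and let all other $P$-actions be optimal for $w$. Since $\mu$ is stationary under $f$, the mass at $s_0$ stays within $3\varepsilon/2=b/2$ of $2b$. A common probability of heads in $[2/5,2/3]$ then makes $x_\star(t)=b$ at each $t\ge1$, and both brackets are attained.

Consequently, for regular $x$ and $n\ge2$, every optimal solution attains both brackets. Its first step $y$ therefore has three properties:

- it plays $f$ on $R$, except on a mass $(x_\star-b)^+$;
- $\phi(y)_\star=b$, since less would lose in the second bracket and more would lose in the first;
- $V_{\rm rel}(\phi(y),n-1)=\phi(y)\cdot w_{n-1}+(n-1)b$.

**One step.** Suppose that $X(t)$ is regular and $n=T-t\ge2$. Then $NX_\star(t+1)$ is a sum of independent Bernoulli variables with parameters at most $3/4$ and total mean $Nb+\mathcal O(1)$. Its variance is of order $N$. For large $N$, the Berry–Esseen theorem and Cauchy–Schwarz give
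$$c/\sqrt N\le\mathbb E_t(X_\star(t+1)-b)^+\le C/\sqrt N.\tag{8}$$
Applying (7) to $X(t+1)$, we obtain, for $N\ge N_0$,
$$\ell_t\ge c\,\kappa_{n-1}/\sqrt N-Cn/N\ge c'(T-t-1)/\sqrt N.\tag{9}$$

**Many steps.** Start with all coins on tails, and with a $P$-marginal supported on $R$ and within $d/N$ of $\mu$. For a small constant $c_1$, put $t_0=\lfloor\min(c_1\sqrt N,(T-2)/2)\rfloor$. Let $\tau$ be the minimum of $t_0$ and the first time at which $X(t)$ is not regular.

Couple each arm with an independent Markov chain driven by $f$, until the arm first deviates from $f$. For large $N$, Hoeffding's inequality shows that the empirical law of these chains stays within $\varepsilon/2$ of $\mu$ up to time $t_0$, with probability at least $3/4$.

The fraction of arms that deviate before time $\tau$ is at most
$$O=\sum_{t\le\tau}(X_\star(t)-b)^++Ct_0/N.$$
By (8), $\mathbb EO\le Cc_1$. Choose $c_1$ so that $O\le\varepsilon/4$ with probability at least $3/4$. On both events, $X(\tau)$ is regular. So with probability at least $1/2$, all of $X(0),\dots,X(t_0)$ are regular. By (2) and (9),
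$$\Gamma^{(N)}\ge c(t_0+1)T/\sqrt N\ge c'\,T\min(T/\sqrt N,1).\qquad∎$$

### B.3 Exponent 3/2

**The gamble.** We work with the clocked kernel, the clock being part of $Q$. Let $(M,M')$ be a gamble, and let $h(s)$ be the maximal probability of reaching $M'$ from $s$. Then $P^ah\le h$, and $h$ is constant on classes. Let $h_0\in(0,1)$ be its value on $M$.

Call $(s,a)$ *conserving* if $P^ah(s)=h(s)$. Every state has a conserving action, and internal pairs are conserving. Along a successful path of an optimal reaching policy, $h$ goes from $h_0$ to $1$. Thus some conserving pair $e$, reachable from $M$ through conserving pairs, has $\sigma_e(h)>0$. This pair is an exit.

Let $K^*\in(0,K]$ be the largest expected number of plays of $e$ under conserving policies from $M$. It is the same from every state of $M$.

**Concave payoffs.** We first show that resources can implement any one-step payoff $q_0\cdot y-\sum_{j=1}^3(q_j\cdot y)^+$, where the $q_j$ are arbitrary real vectors. Take $G>\max_{j\ge1}\|q_j\|_\infty$. Add to the action four flags $\chi_0,\dots,\chi_3\in\{0,1\}$ that do not affect transitions and vanish for the passive action. Set
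$$D_j=\chi_0(G+q_j)+G\chi_j,\qquad b_j=2G,\qquad r=q_0+7G\chi_0+G(\chi_1+\chi_2+\chi_3)-10G.$$
With $\chi_0=1$ on all arms, flag $j$ earns at best $G-(q_j\cdot y)^+$, and this amount is attainable. Setting $\chi_0=0$ on a mass $\delta$ loses $7G\delta$ and gains at most $6G\delta$. So optimizing the flags gives exactly the desired payoff.

**The instance.** Besides the clock and the flags, $Q$ has three switches, labelled $+$, $-$ and $0$. An action can turn any of them on, permanently, and the passive action leaves them unchanged. This kernel is deterministic and not fragile, so $\alpha(Q)=1$. If $P$ is rested, we take $p=1$, and $P\otimes Q$ is rested too.

Let $U^+,U^-,U^0$ be the fractions of arms with each switch on. Put
$$H=x\cdot h,\qquad U=U^++U^-,\qquad z=H-h_0-U^++U^-.$$
A prime denotes the value of a switch fraction after the current action. The payoff is $\Phi_1+\Phi_2$, where
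$$\Phi_1=2H-U'-2|\tilde z|,\qquad \tilde z=H-h_0-(U^+)'+(U^-)',$$
$$\Phi_2=\min\big(y_e,(U^0)'\big)-\big((U^0)'-U^0\big)-(K+1)\,y_{\rm nc}.$$
Here $y_e$ is the mass playing $e$ in the $P$-coordinate, and $y_{\rm nc}$ is the mass playing non-conserving pairs. The payoff has the form above. All arms start in one state of $M$, with clock $0$ and all switches off.

**The LP separates.** Let $V^{(2)}(x,n)$ be the largest total of $\Phi_2$ over plans of length $n$. It is concave and piecewise linear in $x$.

It is attained by a conserving plan. Indeed, keep the switch fractions, and let an arm adopt a conserving policy at the first time it would play a non-conserving pair. If this has probability $\delta$, the first term of $\Phi_2$ loses at most $K\delta$ in total, while the penalty falls by at least $(K+1)\delta$. The same argument shows that every plan from $M$ satisfies
$$\sum_t\big(y_e(t)-(K+1)y_{\rm nc}(t)\big)\le K^*.\tag{10}$$

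Put $\Psi=2H-U-|z|$. At any step of a plan from $x$, let $\Delta H=H(x)-H\ge0$ and $\Delta U=U'-U(x)\ge0$. Then $|z(x)|\le|\tilde z|+\Delta H+\Delta U$, so
$$\Phi_1\le\Psi(x)-\Delta H-|\tilde z|.\tag{11}$$
It follows that
$$V_{\rm rel}(x,n)\le n\Psi(x)+V^{(2)}(x,n).\tag{12}$$

If $U(x)+|z(x)|\le1$, equality holds. Take a conserving plan that attains $V^{(2)}$, and at once turn on a mass $|z(x)|$ of the switch $+$ or $-$ that cancels $z$.

For such $x$ and $n\ge2$, every optimal solution has $\Phi_1=\Psi(x)$ at each step. By (11) at the first two steps, its first decision $y$ satisfies
$$z(\phi(y))=0,\qquad U(\phi(y))=U(x)+|z(x)|\le1.\tag{13}$$

**One step.** Fix $T$ and let $N\to\infty$. By (13), $U+|z|$ starts at $0$ and grows by $\mathcal O(1/\sqrt N)$ per step in expectation, as long as it is at most $1$. So with probability $1-o(1)$, it is at most $1$ at all times $t\le T-2$.

At such a time, (12) is an equality at $\phi(y)$ and an upper bound at $X(t+1)$. Jensen's inequality for $V^{(2)}$ and (13) give
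$$\ell_t\ge(T-t-1)\,\mathbb E_t|z(X(t+1))|-\mathcal O_T(1/N).$$
Up to $\mathcal O(1)$, the variable $Nz(X(t+1))$ is a sum of independent centered terms. Among them are $NY_e(t)$ identically distributed, bounded, non-constant terms from the arms that play $e$. Dropping the others does not increase the mean absolute value. Hence $\mathbb E_t|z(X(t+1))|\ge c\sqrt{Y_e(t)/N}-C/N$.

Put $g_t=\min\big(Y_e(t),U^0(X(t+1))\big)$. Then (2) yields
$$\sqrt N\,\Gamma^{(N)}\ge c\,\mathbb E\sum_{t<T}(T-t-1)\sqrt{g_t}-o(1).\tag{14}$$

**The gambles are spread out.** Consider the following plan. Each arm waits in $M$ for a uniform time in $\{0,\dots,\lfloor T/2\rfloor\}$. It then follows a stationary conserving policy that attains $K^*$. Under that policy, the probability of playing $e$ at the $m$-th step decays geometrically in $m$.

This plan has $\max_ty_e(t)\le C/T$ and $\sum_ty_e(t)\ge K^*-C/T$. Turning on a mass $C/T$ of switch $0$ at time $0$ shows that $V^{(2)}(X(0),T)\ge K^*-C_1/T$ for large $T$.

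Under LP-update, the expected total of $\Phi_1$ is at most $T\Psi(X(0))$, by concavity and (11) applied to the plan $\mathbb EY$. Since $\Gamma^{(N)}\to0$, the expected total of $\Phi_2$ is at least $K^*-C_1/T-o(1)$. Put $\bar U=U^0(X(T))$, so that $g_t\le\bar U$ for all $t$. With (10), we get
$$\mathbb E\bar U\le C_1/T+o(1),\qquad \mathbb E\sum_tg_t\ge K^*-C_1/T-o(1).$$
Lemma 1(a) also gives the pathwise bound
$$\sum_tg_t\le K+\sum_t\big|\psi\cdot\big(X(t+1)-\phi(Y(t))\big)\big|,$$
and the last sum has mean $o(1)$.

Let $C_2=4KC_1/K^*$ and $\varepsilon=K^*/(8C_2)$. By Markov's inequality, the event $\{\bar U>C_2/T\}$ contributes at most $K^*/4+o(1)$ to $\mathbb E\sum_tg_t$. Outside this event, for large $T$, the times with $T-t-1<\varepsilon T$ contribute at most $K^*/4$.

For large $T$, the remaining terms thus have expected total at least $K^*/4-o(1)$. Each of them has $g_t\le C_2/T$, and so
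$$(T-t-1)\sqrt{g_t}\ge\varepsilon T\sqrt{T/C_2}\;g_t.$$
Substituting into (14) gives $\liminf_N\sqrt N\,\Gamma^{(N)}\ge cT^{3/2}$. This completes the proof of Theorem 2. ∎
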